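# Adaptive change-point estimation from indirect observations: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger, Juditsky, Tsybakov and Zeevi constructed a change-point estimator for indirect observations that needs no knowledge of the jump amplitude or of the smoothness of the nuisance component. We give a short, self-contained proof of their main accuracy bound, for the same estimator, under weaker assumptions and with a smaller constant. The argument controls one uniform norm per window and uses only Bernstein's inequality for trigonometric polynomials. The risk bounds and the matching lower bound are also proved.

*MSC:* 62G05; 62G20

*Keywords:* Change-point; Adaptive estimation; Indirect observations; Bernstein's inequality; Dirichlet kernel

## 1. Introduction

Suppose that we observe

$$y_k=a\,e^{2\pi ik\theta}+g_k+\varepsilon\sigma_k\xi_k,\qquad k=1,2,\dots,\tag{1}$$

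where the $\xi_k$ are independent and $(\Re\xi_k,\Im\xi_k)\sim\mathcal N(0,I)$. The amplitude $a\in\mathbf R$ and the location $\theta\in[0,1]$ are unknown. So is the sequence $g$, which lies in an ellipsoid

$$G_s(L)=\Big\{g:\ \sum_{k\ge1}|g_k|^2k^{2s}\le L^2\Big\},\qquad s>-\tfrac12,\quad L>0,\tag{2}$$

with unknown $s$ and $L$. The following condition on the noise is in force throughout.

**Assumption (A).** *There are $\beta>1/2$ and $0<\underline\sigma\le\bar\sigma$ such that*

$$\underline\sigma k^\beta\le|\sigma_k|\le\bar\sigma k^\beta,\qquad k\ge1.\tag{3}$$

Model (1) describes the rescaled Fourier coefficients of a periodic signal that jumps at $\theta$ and is observed through a convolution in white noise. It also covers jumps in a derivative and delay estimation; see [3]. Since $\theta=0$ and $\theta=1$ give the same observations, $\theta$ must be regarded as a point of $\mathbf R/\mathbf Z$. We write $d$ for the distance on this circle and $\|\cdot\|$ for the uniform norm.

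Goldenshluger, Juditsky, Tsybakov and Zeevi [2] introduced the following estimators. For a window size $N$, put

$$S_N(t)=\frac1N\sum_{k=N+1}^{2N}y_ke^{-2\pi ikt},\qquad \widehat H_N=-N^2\big(|S_N|^2\big)'.\tag{4}$$

The estimator of $|a|$ is $a_N=\|S_N\|$. Let $\hat\theta_-$ minimize $\widehat H_N$ and let $\hat\theta_+$ maximize it. The estimator $\theta_N$ is any zero of $\widehat H_N$ on the arc running from $\hat\theta_-$ to $\hat\theta_+$ in the positive direction. A zero exists because $\widehat H_N$ has mean zero. The idea of locating a jump between two extrema appears earlier in [5].

In [3] the same four authors choose $N$ from the data. Their main result, Theorem 2 of [3], bounds the error of the resulting change-point estimator. Their proof, the only one we know, takes several results from [2]:

- tail bounds for two Gaussian processes;
- separate error bounds for the quadratic statistics $|S_N|^2$ and $\widehat H_N$, each with bias, noise and product terms;
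- two lemmas converting these into bounds for $a_N$ and $\theta_N$.

It also treats large and small amplitudes separately.

In this paper the bias and the noise enter through the single quantity

$$r_N=\max_t\Big|\frac1N\sum_{k=N+1}^{2N}(g_k+\varepsilon\sigma_k\xi_k)e^{-2\pi ikt}\Big|,\tag{5}$$

and no quadratic statistic is expanded. The bound for $a_N$ is then the triangle inequality. The derivative in (4) is handled by Bernstein's inequality ([8], Chapter X): every real trigonometric polynomial $T$ of period 1 and degree at most $N$ satisfies

$$\|T'\|\le2\pi N\|T\|.\tag{6}$$

This removes the second Gaussian process. Nor do we need to locate the extrema of the noiseless contrast: the squared Dirichlet kernel is steep only where the kernel is large, and this already confines $\hat\theta_\pm$ to the main lobe.

The remaining ideas are borrowed. Bounding a random polynomial by means of (6) goes back to Salem and Zygmund [7]. The selection argument is Lepski's [6], in the intersection form of [4], and we use it as in [3]. The lower bound combines the two signals of [3] with a second-moment argument of the type in [1].

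Section 2 states the results and the Appendix proves them. The whole proof of the main theorem is in A.1 and A.2.

## 2. Main results

Let $\sigma_w^2(N)=2\sum_{k=N+1}^{2N}|\sigma_k|^2$, and fix $C_\beta\ge2^{\beta+1/2}$ depending only on $\beta$. These are exactly the constants for which (3) guarantees

$$\sigma_w(N)\le\bar\sigma_w(N)\equiv C_\beta\bar\sigma N^{\beta+1/2},\qquad N\ge1.$$

Window sizes range over $2\le N\le\bar N\equiv\lfloor\varepsilon^{-2}\rfloor$. For a parameter $\lambda\ge1$, define

$$\delta_N=\varepsilon\lambda N^{-1}\bar\sigma_w(N)=\delta_1N^{\beta-1/2},\tag{7}$$

$$N_*=\min\{N\ge2:\ 2\delta_N\ge\sqrt3LN^{-s-1/2}\},\qquad\delta_*=\delta_{N_*}.\tag{8}$$

Both algorithms of [3] use the same *intersection rule*. Given sets indexed by window sizes, intersect them successively in decreasing order of $N$. Discard any set that misses the current intersection; stopping at such a set would serve equally well. Return a point of the final intersection, for instance its midpoint. We need only the following evident property.

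**(I)** *If $K$ is one of the indices and the sets with $N\ge K$ have a common point, then the output lies in the set with index $K$.*

### 2.1. Adaptive estimation of the amplitude

**Algorithm 1** ([3]). *Obtain $\hat a_\varepsilon$ by applying the intersection rule to the intervals $[a_N-10\delta_N,\,a_N+10\delta_N]$, $2\le N\le\bar N$.*

**Theorem 1.** *Let $g\in G_s(L)$ and $N_*\le\bar N$. There is an event $\mathcal A$ with $P(\mathcal A)\ge1-7\bar N^2e^{-2\lambda^2}$ on which*

$$\big|\hat a_\varepsilon-|a|\big|\le14\,\delta_*.$$

**Corollary 1.** *If in addition $\lambda=2\sqrt{\ln\varepsilon^{-1}}$ and $\delta_1\le L$, then for every $a$*

$$\big(E\big|\hat a_\varepsilon-|a|\big|^2\big)^{1/2}\le C(\beta)\,\alpha_\varepsilon,\qquad \alpha_\varepsilon\equiv L^{\frac{2\beta-1}{2s+2\beta}}\big(\bar\sigma\varepsilon\sqrt{\ln\varepsilon^{-1}}\big)^{\frac{2s+1}{2s+2\beta}}.$$

### 2.2. Adaptive estimation of the change-point

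A window is useful for locating the jump only if the amplitude exceeds its noise level. The second algorithm keeps such windows, using a threshold parameter $\varkappa$.

**Algorithm 2** ([3]). *Let $\mathcal T=\{2\le N\le\bar N:\ \hat a_\varepsilon\ge40\varkappa\delta_N\}$. If $\mathcal T$ is empty, put $\hat\theta_\varepsilon=0$. Otherwise obtain $\hat\theta_\varepsilon$ by applying the intersection rule to the arcs*

$$I_N=\Big\{t:\ d(t,\theta_N)\le\frac{77\pi\delta_N}{N\hat a_\varepsilon}\Big\},\qquad N\in\mathcal T.$$

The main result is the following.

**Theorem 2.** *Let $g\in G_s(L)$, $N_*\le\bar N$, $\varkappa\ge31$ and $|a|\ge60\varkappa\delta_*$. On the event $\mathcal A$ of Theorem 1,*

$$d(\hat\theta_\varepsilon,\theta)\le110\pi\,\varepsilon\lambda|a|^{-1}N_*^{-2}\bar\sigma_w(N_*).$$

*If $1/N_*\le\theta\le1-1/N_*$, the same holds when all arcs are replaced by ordinary intervals and $d$ by the ordinary distance.*

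Let us check that this contains Theorem 2 of [3]. That theorem has the constant $155\pi$ and the probability $1-c(\beta)\lambda\bar N^2e^{-2\lambda^2}$. It assumes the same lower bound on $|a|$, together with $\beta>3/2$, $\varkappa\ge80\pi$ and

$$\varepsilon\lambda\le\min\Big\{2^{-1/2},\ \Big(\frac{c_\beta\underline\sigma}{2L}\Big)^{1/(2\beta+2s-1)},\ \frac{L}{C_\beta\bar\sigma}\Big\},\tag{9}$$

where $c_\beta\le C_\beta$. It also imposes a further smallness condition on $\varepsilon\lambda$, which we do not need.

By (9), $\varepsilon^{-2}\ge2$, so $\bar N\ge\max\{2,\frac23\varepsilon^{-2}\}$. If $\lambda^2<3/2$, then $7\bar N^2e^{-2\lambda^2}>1$ and there is nothing to prove. Otherwise $\bar N\ge(\varepsilon\lambda)^{-2}$, and (9) gives

$$2\delta_{\bar N}\bar N^{s+1/2}\ge2C_\beta\bar\sigma(\varepsilon\lambda)^{1-2\beta-2s}\ge4L.$$

Hence $N_*\le\bar N$, and the theorem of [3] follows with $c(\beta)=7$.

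The same check recovers Theorem 1 of [3] when $\beta+s>1/2$. For smaller $\beta+s$, condition (9) does not yield $N_*\le\bar N$. The proof in [3] also uses that inequality, so we have assumed it directly.

**Corollary 2.** *Let $\beta>3/2$ and $\varkappa\ge31$, and let the assumptions of Corollary 1 hold. There are $c_1,c_2$, depending only on $\beta$ and $\varkappa$, such that $|a|\ge c_1\alpha_\varepsilon$ implies*

$$\big(E\,d^2(\hat\theta_\varepsilon,\theta)\big)^{1/2}\le c_2\,\varphi_\varepsilon(s),\qquad \varphi_\varepsilon(s)\equiv|a|^{-1}L^{\frac{2\beta-3}{2s+2\beta}}\big(\bar\sigma\varepsilon\sqrt{\ln\varepsilon^{-1}}\big)^{\frac{2s+3}{2s+2\beta}}.$$

As shown in [3], the logarithm is unavoidable as soon as two values of $s$ are allowed. We include a proof for completeness.

**Theorem 3.** *Let $\beta>3/2$, $s_0>s_1>-1/2$, $a\ne0$ and $L>0$. For all sufficiently small $\varepsilon$ there are $\theta^{(j)}$ and $g^{(j)}\in G_{s_j}(L)$, $j=0,1$, such that every estimator $\hat\theta$ satisfies*

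$$\max_{j=0,1}\ \varphi_\varepsilon(s_j)^{-1}\big(E_j\,d^2(\hat\theta,\theta^{(j)})\big)^{1/2}\ge c.$$

*Here $E_j$ refers to (1) with parameters $a,\theta^{(j)},g^{(j)}$, and $c>0$ depends only on $\beta,s_0,s_1$ and $\underline\sigma/\bar\sigma$.*

## Appendix

### A.1. Proof of Theorem 1

Put $w_N(t)=\sum_{k=N+1}^{2N}\sigma_k\xi_ke^{-2\pi ikt}$.

**Lemma 1.** *For every $x>0$, $\ P\{\|w_N\|>2x\sigma_w(N)\}\le7Ne^{-2x^2}$.*

*Proof.* The real trigonometric polynomial $|w_N|^2$ has degree less than $N$. One of the $7N$ points $j/(7N)$ lies within $1/(14N)$ of a maximizer. By (6), the value at that point is at least $(1-\pi/7)\|w_N\|^2\ge\|w_N\|^2/2$.

For fixed $t$, the variable $|w_N(t)|^2$ is exponential with mean $\sigma_w^2(N)$. It therefore exceeds $2x^2\sigma_w^2(N)$ with probability $e^{-2x^2}$. Take a union bound over the $7N$ points. ∎

*Step 1.* Call $K\in\{2,\dots,\bar N\}$ *good* if $r_N\le4\delta_N$ for all $K\le N\le\bar N$. Let $\mathcal A$ be the event that $N_*$ is good.

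Since $s>-1/2$, we have $k^{-2s}\le2N^{-2s}$ for $N<k\le2N$. For $N\ge N_*$, the Cauchy–Schwarz inequality and (8) give

$$r_N\le\sqrt2LN^{-s-1/2}+\varepsilon\|w_N\|/N\le2\delta_N+\varepsilon\|w_N\|/N.\tag{10}$$

By Lemma 1, the last term exceeds $2\delta_N$ with probability at most $7Ne^{-2\lambda^2}$. Summing over $N$ gives $P(\mathcal A^c)\le7\bar N^2e^{-2\lambda^2}$. The rest of A.1 and A.2 is deterministic.

*Step 2.* Parametrize the circle by $t=\theta+u/(\pi N)$, $|u|\le\pi N/2$, and let

$$D(u)=\frac{\sin u}{N\sin(u/N)}=\frac1N\sum_{j=1}^N\cos\frac{(2j-N-1)u}{N}.$$

The contribution of $ae^{2\pi ik\theta}$ to $S_N(t)$ is a geometric sum of modulus $|aD(u)|$. Hence

$$\big|\,|S_N(t)|-|aD(u)|\,\big|\le r_N.\tag{11}$$

As $\max|D|=1$, it follows that $|a_N-|a||\le r_N$. If $K$ is good, the intervals of Algorithm 1 with $N\ge K$ therefore all contain $|a|$. By (I),

$$\big|\hat a_\varepsilon-|a|\big|\le10\delta_K+r_K\le14\delta_K.\tag{12}$$

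Take $K=N_*$. ∎

### A.2. Proof of Theorem 2

**Lemma 2.** *If $N\ge2$, $a\ne0$ and $\eta\equiv r_N/|a|\le1/300$, then $d(\theta_N,\theta)\le24\eta/N$.*

*Proof.* We use four properties of the even function $D$.

(a) *$|D'|\le1/2$.* Differentiate the cosine sum and use $\sum_j|2j-N-1|\le N^2/2$.

(b) *$-DD'(\pi/2)\ge0.22$.* With $v=\pi/(2N)$, the left side equals $\cos v/(N\sin v)^3$. This is $1/4$ for $N=2$, and at least $(\sqrt3/2)(2/\pi)^3>0.22$ for $N\ge3$.

(c) *$|D(u)|<2/5$ for $\pi\le|u|\le\pi N/2$.* For $N=2$ we have $D(\pm\pi)=0$. For $N\ge3$ we have $N|\sin(u/N)|\ge N\sin(\pi/N)\ge3\sin(\pi/3)>5/2$.

(d) *On $(0,\pi)$, $D>0$ and $-D'/D\ge u/4$.* The power series $1/u-\cot u=u/3+u^3/45+\cdots$ has nonnegative coefficients. Comparing term by term,

$$-\frac{D'(u)}{D(u)}=\frac1N\cot\frac uN-\cot u\ge\Big(1-\frac1{N^2}\Big)\frac u3\ge\frac u4.$$

Put $F(u)=a^{-2}|S_N(t)|^2$. By (11), $|F-D^2|\le\eta(2+\eta)\le3\eta$. As a function of $t$, the difference $F-D^2$ is a real trigonometric polynomial of degree less than $N$. Since $du=\pi N\,dt$, inequality (6) gives

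$$\big|\tfrac12F'(u)-DD'(u)\big|\le3\eta\le0.01.\tag{13}$$

The point $\hat\theta_+$ corresponds to a maximizer $u_+$ of $-F'$. Comparing $u_+$ with $\pi/2$ and using (13) twice, we get from (b) that $-DD'(u_+)\ge0.2$. Then $|D(u_+)|\ge2/5$ by (a), so $|u_+|<\pi$ by (c). By (d), the sign of $DD'(u_+)$ forces $u_+\in(0,\pi)$. Symmetrically, $\hat\theta_-$ corresponds to a point $u_-\in(-\pi,0)$ with $D(u_-)\ge2/5$.

The arc defining $\theta_N$ is thus $[u_-,u_+]$, and $D\ge2/5$ on it because $D$ decreases in $|u|$ there. At any zero $u$ of $F'$ on this arc, (13) and (d) give

$$3\eta\ge|DD'(u)|\ge D^2(u)\,|u|/4\ge|u|/25.$$

Hence $d(\theta_N,\theta)\le75\eta/(\pi N)\le24\eta/N$. ∎

Now let $K$ be good and suppose that $|a|\ge60\varkappa\delta_K$. By (12) and $\varkappa\ge31$,

$$0.99|a|\le\hat a_\varepsilon\le1.01|a|.$$

In particular $K\in\mathcal T$. For $N\in\mathcal T$ with $N\ge K$ we have $r_N\le4\delta_N\le\hat a_\varepsilon/(10\varkappa)\le|a|/300$. Lemma 2 then yields

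$$d(\theta_N,\theta)\le\frac{96\,\delta_N}{N|a|}<\frac{77\pi\delta_N}{N\hat a_\varepsilon}.$$

So $\theta$ is interior to all these arcs $I_N$. By (I), $\hat\theta_\varepsilon\in I_K$, and therefore

$$d(\hat\theta_\varepsilon,\theta)\le\Big(\frac{77\pi}{0.99}+96\Big)\frac{\delta_K}{K|a|}\le110\pi\frac{\delta_K}{K|a|}.\tag{14}$$

Taking $K=N_*$ proves the bound.

Finally, suppose that $1/N_*\le\theta\le1-1/N_*$. For $N\ge N_*$, the range $|u|<\pi$ then corresponds to a subinterval of $(0,1)$. The argument therefore applies unchanged to ordinary intervals. ∎

### A.3. Proof of Corollaries 1 and 2

Here $C$ denotes constants depending only on $\beta$ and $\varkappa$. For Corollary 1, take $\varkappa=31$.

*Step 1.* Since $\delta_1\le L$, definition (8) gives $N_*\le2(L/\delta_1)^{1/(\beta+s)}$. Thus

$$\delta_1\le\delta_*\le C\alpha_\varepsilon,\qquad\text{and, if }\beta>3/2,\qquad\delta_1\le\delta_*/N_*\le C|a|\varphi_\varepsilon(s).$$

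Theorems 1 and 2 now give the required bounds on $\mathcal A$. To make the risk bounds uniform in $a$, it suffices to show that

$$E\,X^2\mathbf 1_{\mathcal A^c}\le C\delta_1^2,\qquad X\equiv\big|\hat a_\varepsilon-|a|\big|+|a|\,d(\hat\theta_\varepsilon,\theta).$$

*Step 2.* On $\mathcal A^c$, let $M\in[N_*,\bar N]$ be the largest index with $r_M>4\delta_M$. We claim that $X\le Cr_M$.

If $M<\bar N$, then $K=M+1$ is good and $\delta_K\le Cr_M$. Bound the first term of $X$ by (12). Bound the second by (14) if $|a|\ge60\varkappa\delta_K$, and by $d\le1/2$ otherwise.

If $M=\bar N$, then (I) gives $|\hat a_\varepsilon-|a||\le10\delta_M+r_M\le4r_M$. When $|a|\le20\varkappa r_M$, the claim follows from $d\le1/2$. Otherwise $\hat a_\varepsilon\ge|a|/2\ge40\varkappa\delta_M$, so $M\in\mathcal T$ and $\hat\theta_\varepsilon\in I_M$. Lemma 2 then gives $|a|\,d(\hat\theta_\varepsilon,\theta)\le154\pi\delta_M+24r_M\le Cr_M$.

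*Step 3.* By (3) and the choice of $C_\beta$,

$$\frac{\bar\sigma_w^2(N)}{\sigma_w^2(N)}\ge q_N\equiv\frac{4^\beta N^{2\beta+1}}{\sum_{k=N+1}^{2N}k^{2\beta}}\ge1,\qquad\lim_{N\to\infty}q_N=\frac{4^\beta(2\beta+1)}{2^{2\beta+1}-1}>\beta+\frac12.$$

For $N_*\le N\le\bar N$ we have $\lambda^2\ge2\ln N$. Hence (10) and Lemma 1 give

$$P\{r_N>4x\delta_N\}\le7N^{1-4q_Nx^2},\qquad x\ge1.$$

Integrating this tail and using Step 2,

$$E\,X^2\mathbf 1_{\mathcal A^c}\le C\sum_{N=N_*}^{\bar N}E\,r_N^2\mathbf 1\{r_N>4\delta_N\}\le C\delta_1^2\sum_{N\ge2}N^{2\beta-4q_N}\le C\delta_1^2.\qquad∎$$

### A.4. Proof of Theorem 3

Put

$$\gamma=\frac{2s_0+3}{2s_0+2\beta}-\frac{2s_1+3}{2s_1+2\beta}>0,$$

$$n=\bigg\lceil\Big(\frac{L^2}{(2\beta-3)\gamma\,\underline\sigma^2\varepsilon^2\ln\varepsilon^{-1}}\Big)^{\frac1{2s_1+2\beta}}\bigg\rceil,\qquad h=\frac{L}{2\pi|a|n^{s_1+3/2}}.$$

For small $\varepsilon$ we have $c'\varphi_\varepsilon(s_1)\le h\le1/2$, where $c'>0$ depends only on $\beta,s_0,s_1$ and $\underline\sigma/\bar\sigma$.

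Take $\theta^{(0)}=0$, $g^{(0)}=0$, $\theta^{(1)}=h$ and $g^{(1)}_k=a(1-e^{2\pi ikh})\mathbf 1\{k\le n\}$. Since $|1-e^{2\pi ikh}|\le2\pi kh$, we have $g^{(1)}\in G_{s_1}(L)$. The two means agree for $k\le n$, so $Z=dP_1/dP_0$ satisfies

$$\ln E_0Z^2=\sum_{k>n}\frac{a^2|1-e^{2\pi ikh}|^2}{\varepsilon^2|\sigma_k|^2}\le\frac{L^2n^{-2s_1-2\beta}}{(2\beta-3)\underline\sigma^2\varepsilon^2}\le\gamma\ln\varepsilon^{-1}.$$

We may assume that $E_0d^2(\hat\theta,0)\le\varphi_\varepsilon^2(s_0)$, since otherwise the claim holds with $c=1$. Let $B=\{d(\hat\theta,0)\ge h/2\}$. By the Cauchy–Schwarz and Markov inequalities,

$$P_1(B)^2\le\varepsilon^{-\gamma}P_0(B)\le4\varepsilon^{-\gamma}\varphi_\varepsilon^2(s_0)/h^2=O\big((\varepsilon\ln\varepsilon^{-1})^\gamma\big),$$

uniformly over such estimators. Thus $P_1(B)\le1/2$ for small $\varepsilon$. Outside $B$ we have $d(\hat\theta,h)\ge h/2$, so $E_1d^2(\hat\theta,h)\ge h^2/8$. The theorem follows with $c=\min\{1,c'/\sqrt8\}$. ∎

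## References

[1] L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** (1996) 2524–2535.

[2] A. Goldenshluger, A. Juditsky, A. Tsybakov and A. Zeevi. Change-point estimation from indirect observations. 1. Minimax complexity. *Ann. Inst. H. Poincaré Probab. Statist.* **44** (2008) 787–818.

[3] A. Goldenshluger, A. Juditsky, A. Tsybakov and A. Zeevi. Change-point estimation from indirect observations. 2. Adaptation. *Ann. Inst. H. Poincaré Probab. Statist.* **44** (2008) 819–836.

[4] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** (1997) 135–170.

[5] A. Goldenshluger, A. Tsybakov and A. Zeevi. Optimal change-point estimation from indirect observations. *Ann. Statist.* **34** (2006) 350–372.

[6] O. V. Lepskii. A problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** (1990) 454–466.

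[7] R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Math.* **91** (1954) 245–301.

[8] A. Zygmund. *Trigonometric Series*, Vol. II, 2nd edition. Cambridge Univ. Press, 1959.
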